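\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\CP}{C_{\mathrm{P}}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\polylog}{polylog}

\begin{document}
\begin{center}
{\bf\Large A Sharp Threshold for Decentralized Sampling\\[2pt] under Coupled Convex Constraints}\\[8pt]
Claude. Autonomous unpublished manuscript
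\end{center}

\begin{abstract}
We study decentralized log-concave sampling when each of $N$ agents owns a block of variables and hard convex constraints couple neighboring blocks. Each constraint set contains a product of balls of radius $r$ and lies in a product of balls of radius $R$. We prove that the communication complexity has a sharp threshold where the growth rate of the network equals $(R+r)/(R-r)$. Below the threshold, the Poincar\'e constant is bounded independently of $N$, correlations decay, and $O(\log^4(N/\varepsilon))$ rounds give a sample within total variation distance $\varepsilon$. No smoothness, strong convexity or bound on the spectral gap of the network is needed. Above the threshold, every algorithm needs $N^{\Omega(1)}$ rounds in the worst case. Rings and grids are below the threshold for every $r>0$, and on them the sampler runs in nearly linear total time. In the same setting, computing the mode to high accuracy can require $\Omega(N)$ rounds.
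\end{abstract}

\section{Introduction}
In decentralized sampling, $N$ agents sit at the vertices of a connected network $\mathcal{G}=(\mathcal{V},\mathcal{E})$. Each knows a small part of a probability model, and together they must draw a sample by exchanging messages along the edges. We let agent $i$ own a variable $x_i\in\R^d$ and describe the model by a finite family $\F$ of \emph{factors}. A factor $\alpha$ consists of a nonempty set $V_\alpha$ of pairwise adjacent agents, called its scope, a closed convex set $\K_\alpha$, and a convex function $f_\alpha$ of $x_\alpha:=(x_i)_{i\in V_\alpha}$. The target density is
\begin{equation}\label{eq:target}
\pi(x)\propto e^{-f(x)}\mathbf{1}_{\K}(x),\qquad f(x):=\sum_{\alpha\in\F}f_\alpha(x_\alpha),\qquad \K:=\{x:\ x_\alpha\in\K_\alpha\text{ for all }\alpha\in\F\}.
\end{equation}
Examples include Bayesian models in which neighboring parameters must be close, shape-constrained random fields, and uniform distributions on sparse polytopes.

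Islam and Zhu~\cite{IZ} introduced a decentralized Langevin sampler for a parameter that is common to all agents and confined to a convex set lying between $B(0,r)$ and $B(0,R)$. Their agents are coupled by the consensus requirement $x_i=x_j$. Every output then depends on every input, so information has to cross the whole network. We ask when a hard constraint between agents forces such global communication, and when sampling can be done locally.

The answer depends on the two radii and on the growth of the network. Suppose that the constraints between agents also have inner radius $r>0$ and outer radius $R$, and that the number of agents within $\ell$ hops grows like $b^\ell$. Then the critical growth rate is
\begin{equation}\label{eq:threshold}
b_*:=\frac{R+r}{R-r}.
\end{equation}
Polylogarithmically many rounds suffice if $b<b_*$, and polynomially many can be necessary if $b>b_*$. For the class of networks of maximum degree $\Delta\ge3$, the transition occurs at $R/r=\Delta/(\Delta-2)$.

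\section{Related Work}
Decentralized Langevin algorithms for a common parameter were analyzed in~\cite{GGHZ}. The algorithm of~\cite{IZ} adds a constraint through the Moreau--Yosida approach of~\cite{BDMP}. Its stated complexity is $\tilde O(d\varepsilon^{-18})$ iterations in the $2$-Wasserstein distance, with constants that depend on $N$ and on the spectral gap of the mixing matrix.

Centralized constrained samplers include projected Langevin Monte Carlo~\cite{BEL} and geometric random walks~\cite{LV,KV}. For a general polytope with $m$ constraints in dimension $n$, the recent sampler of~\cite{GSTY} takes $\tilde O(m)$ iterations, each of cost $O(mn^{\omega-1})$, where $\omega$ is the matrix multiplication exponent. These results do not exploit the locality of the constraints. For smooth and strongly convex interactions, decay of correlations is classical~\cite{HS}, and the Gibbs sampler needs only nearly linearly many updates, even in the presence of separable non-smooth terms~\cite{ALZ}. Those arguments use an upper bound on the Hessian of the interaction, and a hard constraint between two agents has no such bound.

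For hard constraints, Gamarnik and Ramanan~\cite{GR} proved uniqueness of the Gibbs measure for the constraints $x_i+x_j\le1$ on regular trees. Gamarnik and Smedira~\cite{GS} proved correlation decay for these constraints on graphs of maximum degree $\Delta$ when the variables are restricted to $[0,\frac12+O(\Delta^{-2})]$. They conjectured informally that uniform measures on polytopes have correlation decay in general. For the notion of decay used below, we determine the growth rates at which this holds for all local constraints with given radii, apart from the critical rate itself.

Distributed sampling of discrete spin systems was developed in~\cite{FSY,FY}, where a computational phase transition was established for the hard-core model. The reductions in~\cite{FY} apply to classes that remain tractable after arbitrary variables are fixed. Our class does not have this property, because fixing a variable can turn an inequality into an equality. Our contributions are as follows.
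\begin{itemize}
\item For $b<b_*$, we prove a Poincar\'e inequality with constant independent of $N$, and decay of correlations, for arbitrary local convex constraints (Theorem~\ref{thm:structure}).
\item In the same regime we give a sampler with polylogarithmic round complexity (Theorem~\ref{thm:main}). On networks of polynomial growth it uses short messages and nearly linear total time (Corollary~\ref{cor:lattice}). We know of no earlier nearly linear bound for this class, even for centralized algorithms.
\item For $b>b_*$, we prove a polynomial lower bound on the number of rounds, and show that the Poincar\'e bound and the decay of correlations also fail (Theorem~\ref{thm:lower}).
\end{itemize}

Several of our tools are borrowed. Slowly varying deformations of constrained fields appear in Mermin--Wagner arguments~\cite{MP}. The use of the Reilly formula in convex bodies follows~\cite{Grisvard,Klartag,KM}, and our passage from local maxima to $\ell^2$ bounds is related to stability arguments for banded matrices~\cite{Tessera}. Reflected diffusions were split into finite clusters in~\cite{Tanemura}. Deducing spatial decay from a spectral gap and a propagation bound is standard~\cite{Martinelli}. Building a Gibbs state by local repairs is an idea of~\cite{BK}, and we schedule the repairs as in~\cite{GKM}. The main new estimates are Lemma~\ref{lem:tangent}, on vector fields tangent to $\partial\K$, and Lemma~\ref{lem:peierls}, on nearly active constraints.

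\section{Background and Problem Setup}
We write $\|\cdot\|$ for the Euclidean norm in any dimension. On $\R^d$, we let $|\cdot|$ be either the Euclidean norm or the maximum norm, fixed throughout, and we write $B(0,r)$ for its closed ball. For a vector of blocks, $|x|_\infty:=\max_i|x_i|$. The Poincar\'e constant $\CP(\nu)$ is the smallest number such that $\Var_\nu(h)\le \CP(\nu)\int\|\nabla h\|^2d\nu$ for all locally Lipschitz $h\in L^2(\nu)$.

\subsection{Reflected Langevin Dynamics}
Let $\mathcal{D}$ be a closed convex set with nonempty interior, and suppose that $\nu(dz)\propto e^{-\ip{a,z}}\mathbf{1}_{\mathcal{D}}(z)\,dz$ is a probability measure. The reflected Langevin equation is
\begin{equation}\label{eq:sde}
dZ_t=-a\,dt+\sqrt2\,dW_t-\mathbf{n}_t\,dL_t,\qquad Z_t\in\mathcal{D}.
\end{equation}
Here $W$ is a standard Brownian motion, $L$ is continuous, nondecreasing and grows only when $Z_t\in\partial\mathcal{D}$, and $\mathbf{n}_t$ is an outward unit normal at $Z_t$. The equation has a unique strong solution, which is reversible with respect to $\nu$ and has Dirichlet form $\int\|\nabla h\|^2d\nu$~\cite{Tanaka,Cepa,ASZ}. Its semigroup therefore satisfies
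\begin{equation}\label{eq:gap}
\Var_\nu(P_th)\le e^{-2t/\CP(\nu)}\Var_\nu(h).
\end{equation}
If $Z_0\sim\nu$, the Lyons--Zheng decomposition~\cite{LZ} gives, for each $\tau>0$, a standard Brownian motion $\widehat W$ such that
\begin{equation}\label{eq:LZ}
Z_t-Z_0=\tfrac1{\sqrt2}\big(W_t+\widehat W_{\tau-t}-\widehat W_\tau\big),\qquad 0\le t\le\tau.
\end{equation}
The motions $W$ and $\widehat W$ need not be independent. We use~\eqref{eq:sde} only in the analysis.

\subsection{Decentralization}
Let $N\ge2$. We write $\dist$ for the graph distance and $\Nb(I,\ell)$ for the set of agents within distance $\ell$ of an agent or a set of agents $I$. All agents know the graph and the numerical parameters. Initially, agent $i$ knows only the factors whose scopes contain $i$. In each synchronous round it may send one message to each neighbor, and at the end it outputs $x_i$. Unless stated otherwise, message length and local computation are unrestricted. Our algorithms use private randomness, while our lower bounds also allow shared randomness. Each factor $\alpha$ is assigned an owner $o(\alpha)\in V_\alpha$.

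We will use the network decomposition theorem~\cite{LS}. It states that the vertices of any $N$-vertex graph can be split into groups of diameter $O(\log N)$, and the groups colored with $O(\log N)$ colors, so that no edge joins two different groups of the same color.

\section{Main Results}
We include in $\F$, for each agent $i$, a \emph{trivial factor} with scope $\{i\}$, set $B(0,R)$ and potential zero. We make three assumptions.

\begin{assumption}\label{as:ball}
There are $0<r<R$ such that $B(0,r)^{V_\alpha}\subset\K_\alpha\subset B(0,R)^{V_\alpha}$ for every $\alpha\in\F$.
\end{assumption}

\begin{assumption}\label{as:lip}
Every $f_\alpha$ is convex and $G$-Lipschitz with respect to $|\cdot|_\infty$. Every scope has at most $M$ agents, and every agent lies in the scopes of at most $M$ factors.
\end{assumption}

\begin{assumption}\label{as:growth}
There are $A\ge1$ and $b>1$ such that $\#\Nb(i,\ell)\le Ab^\ell$ for all $i\in\mathcal{V}$ and $\ell\ge0$.
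\end{assumption}

It is enough that $f_\alpha$ be convex and Lipschitz on $\K_\alpha$, since infimal convolution extends it to the whole space. The choice $f=0$ is allowed. From now on, $C$ and $c$ denote positive constants that depend only on $d,r,R,G,M,A,b$ and may change from line to line.

\subsection{Poincar\'e Inequality and Decay of Correlations}
\begin{theorem}\label{thm:structure}
Suppose that Assumptions~\ref{as:ball}--\ref{as:growth} hold with $b<b_*$. Then:
\begin{enumerate}
\item[(i)] $\CP(\pi)\le C$.
\item[(ii)] Let $\varphi,\psi$ be measurable with values in $[-1,1]$. If $\varphi$ depends only on the agents in a set $I$, and $\psi$ depends only on the agents outside $\Nb(I,\ell)$, then
\[
|\Cov_\pi(\varphi,\psi)|\le C\,\#\Nb(I,\ell)\,e^{-c\sqrt\ell}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:structure}. Part (i) does not follow from bounds of Kannan--Lov\'asz--Simonovits type. Those compare $\CP(\pi)$ with the largest eigenvalue of the covariance matrix, and above the threshold that eigenvalue can be polynomial in $N$.

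\subsection{Decentralized Insertion Sampler}
For a family $S\subset\F$ containing the trivial factors, let $\pi_S$ be the distribution~\eqref{eq:target} built from $S$ alone. Deleting factors preserves all three assumptions, so Theorem~\ref{thm:structure} applies to every $\pi_S$. This suggests inserting the factors one at a time and repairing the sample near each insertion. Given a radius $\ell$, the \emph{insertion sampler} proceeds as follows.
\begin{enumerate}
\item Let $S$ be the family of trivial factors. The agents draw their $x_i$ independently and uniformly from $B(0,R)$.
\item For each remaining factor $\alpha$, add $\alpha$ to $S$. Then redraw the variables in $\Nb(o(\alpha),\ell)$ from their conditional law under $\pi_S$, given all other variables. If the corresponding section of the feasible set has volume zero, set these variables to $0$.
\end{enumerate}
Insertions whose owners are more than $2\ell+2$ apart do not interact and can be performed simultaneously.

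\subsection{Convergence Analysis}
\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:ball}--\ref{as:growth} hold with $b<b_*$, and let $0<\varepsilon\le1/2$. With $\ell=\lceil C\log^2(N/\varepsilon)\rceil$, the joint output $X$ of the insertion sampler satisfies
\[
\|\mathrm{Law}(X)-\pi\|_{\TV}\le\varepsilon.
\]
For a suitable order of insertion, the sampler takes at most $C\log^2N\,\log^2(N/\varepsilon)$ rounds.
\end{theorem}

The $2$-Wasserstein error is then at most $2R\sqrt{Nd\varepsilon}$, so the same complexity holds in that metric. On networks of polynomial growth, the condition $b<b_*$ is automatic and the local work is small.

\begin{corollary}\label{cor:lattice}
Suppose that Assumptions~\ref{as:ball} and~\ref{as:lip} hold with any $0<r<R$, and that $\#\Nb(i,\ell)\le A_0(\ell+1)^D$ for all $i,\ell$. Let each factor be given by a membership oracle and an evaluation oracle. Then $\pi$ can be sampled within total variation distance $\varepsilon$ in $\polylog(N/\varepsilon)$ rounds, with $O(d)$ real numbers per message. The total number of oracle calls and arithmetic operations is $N\polylog(N/\varepsilon)$. The implied constants and exponents depend only on $d,r,R,G,M,A_0,D$.
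\end{corollary}

Our last result shows that $b_*$ cannot be replaced by any larger number.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $0<r<R$ and $b>b_*$. There are constants $A,M,G$ and $c>0$, and arbitrarily large networks satisfying Assumption~\ref{as:growth}, for which the following hold.
\begin{enumerate}
\item[(i)] Any algorithm that samples every target satisfying Assumptions~\ref{as:ball} and~\ref{as:lip} within total variation distance $1/3$ needs at least $N^c$ rounds.
\item[(ii)] If $|\cdot|$ is the maximum norm, then (i) holds already for uniform distributions on polytopes. Moreover, one such distribution has $\CP(\pi)\ge N^c$, and has two coordinates at graph distance at least $N^c$ whose covariance is at least $R^2/48$.
\end{enumerate}
If $b=\Delta-1$ for an integer $\Delta$, the networks can be chosen with maximum degree $\Delta$.
\end{theorem}

Every network of maximum degree $\Delta\ge3$ satisfies Assumption~\ref{as:growth} with $A=3$ and $b=\Delta-1$. For this class, the worst-case round complexity is therefore polylogarithmic if $R/r<\Delta/(\Delta-2)$ and polynomial if $R/r>\Delta/(\Delta-2)$. Theorem~\ref{thm:main}, Corollary~\ref{cor:lattice} and Theorem~\ref{thm:lower} are proved in Appendices~\ref{app:main}, \ref{app:cor} and~\ref{app:lower}.

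\section{Examples}
\textbf{Approximate consensus.} Take the local potentials and the common constraint set of~\cite{IZ}, and replace consensus by the proximity constraints $\|x_i-x_j\|\le\delta$ on the edges, as in~\cite{KSR}. Assumption~\ref{as:ball} holds with inner radius $\min(r,\delta/2)$. On a ring, exact consensus needs order $N$ rounds. For every fixed $\delta>0$, Corollary~\ref{cor:lattice} samples the relaxed model in polylogarithmically many rounds.

\medskip\noindent
\textbf{Sparse polytopes on grids.} Consider $\{x\in[-1,1]^N:Hx\le\mathbf{1}\}$, with coordinates indexed by a box in $\mathbb{Z}^D$. Suppose that the rows of $H$ have bounded $\ell^1$ norms and supports of bounded diameter, and that each column has a bounded number of nonzero entries. Corollary~\ref{cor:lattice}, applied to a fixed power of the grid, gives uniform sampling in nearly linear time. The entries of $H$ may have arbitrary signs. After a translation, this covers the full polytope $\{x\in[0,1]^N:x_i+x_j\le1\text{ on edges}\}$ of~\cite{GS} on grids of any fixed dimension. Lasso and total variation potentials may be added.

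\medskip\noindent
\textbf{Finding the mode is harder than sampling.} Take a ring with agents $0,\dots,N-1$, where $N\ge4$ is even and $d=1$. Impose $|x_i|\le2$ and $x_i+x_{i+1}\le1$, and use the potentials $\frac12(x_i-c_i)^2$. Here $c_i=5/2$ for $i\ne0$, and $c_0=5/2+s$ with a sign $s\in\{-1,1\}$ known only to agent $0$. Put
\[
x_i^*=\frac12+\frac{(-1)^is}{N},\qquad \lambda_i=1+(-1)^is\Big(\frac12-\frac{i+1}{N}\Big),\qquad 0\le i<N.
\]
Every edge constraint is active at $x^*$, every $\lambda_i$ is positive, and $c_i-x_i^*=\lambda_{i-1}+\lambda_i$ with indices modulo $N$. These are the optimality conditions, so $x^*$ is the mode. To find its coordinate with error less than $1/N$, agent $N/2$ must learn $s$, which takes $N/2$ rounds. In contrast, Corollary~\ref{cor:lattice} samples this target to any inverse polynomial accuracy in $\polylog N$ rounds.

\section{Conclusion}
We identified the growth rate $(R+r)/(R-r)$ as the boundary between local and global communication for log-concave sampling under coupled convex constraints. On rings and grids, any fixed positive inner radius gives a bounded Poincar\'e constant and a sampler with nearly linear running time. The results concern the dependence on $N$ and $\varepsilon$. The constants are large, and exact consensus, which has inner radius zero, is not covered. We leave open the critical case $b=b_*$, whether $\sqrt\ell$ can be replaced by $\ell$ in Theorem~\ref{thm:structure}, and whether short messages suffice on subcritical networks of exponential growth.

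\appendix
\section{Proof of Theorem~\ref{thm:structure}}\label{app:structure}
The argument has three steps.
\begin{enumerate}
\item We construct maps that shrink a configuration near one agent, preserve all constraints, and lose only a constant factor in probability. This is where $b_*$ arises.
\item We use these maps to show that a vector field tangent to $\partial\K$ cannot be nearly constant. Applied to the gradient of an eigenfunction, this gives part (i).
\item We use the same maps to show that, over a short time, the reflected Langevin dynamics splits into small clusters that do not interact. Together with part (i), this gives part (ii).
\end{enumerate}
The lemmas stated here are proved in Appendix~\ref{app:lemmas}.

\subsection{Local contractions}
Put $p:=(b+b_*)/2$ and
\[
\theta:=1-\frac Rr\cdot\frac{p-1}{p+1},\qquad \Lambda:=\frac{A}{1-b/p},\qquad \Gamma:=d+MGR.
\]
The inequality $p<b_*$ is equivalent to $\theta>0$. The inequality $p>b$ gives, for all integers $\ell\ge0$,
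\begin{equation}\label{eq:tail}
\sum_{j:\,\dist(i,j)\ge\ell}p^{-\dist(i,j)}\le\Lambda(b/p)^\ell.
\end{equation}
Call $\omega:\mathcal{V}\to[0,\infty)$ \emph{slow} if $\omega_i\le p\,\omega_j$ for all adjacent $i,j$. Nonnegative combinations of slow functions are slow. For each factor $\alpha$, the function
\[
\omega^\alpha_j:=p^{-\dist(V_\alpha,j)}
\]
is slow, equals $1$ on $V_\alpha$, and satisfies $\|\omega^\alpha\|_1\le M\Lambda$. For any $\omega:\mathcal{V}\to\R$, define
\[
\Phi_\omega x:=(e^{-\omega_i}x_i)_{i\in\mathcal{V}}.
\]
Let $g_\alpha(x):=\inf\{t>0:x_\alpha\in t\K_\alpha\}$ be the gauge of $\K_\alpha$. It is sublinear and satisfies
\begin{equation}\label{eq:gauge}
|x_\alpha|_\infty/R\le g_\alpha(x)\le|x_\alpha|_\infty/r.
\end{equation}
In particular, it is $(1/r)$-Lipschitz with respect to $|\cdot|_\infty$. The interior of $\K$ is $\Omega:=\{x:g_\alpha(x)<1\text{ for all }\alpha\}$.

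\begin{lemma}\label{lem:contract}
Let $\alpha\in\F$ and $x\in\R^{Nd}$.
\begin{enumerate}
\item[(a)] If $\omega$ is slow and $n\in\partial g_\alpha(x)$, then $\sum_{i\in V_\alpha}\omega_i\ip{n_i,x_i}\ge\frac\theta2\,g_\alpha(x)\max_{i\in V_\alpha}\omega_i$.
\item[(b)] If $x_\alpha\ne0$, then for all $\omega:\mathcal{V}\to\R$ and $t\in\R$,
\[
\big|\log g_\alpha(\Phi_\omega x)-\log g_\alpha(x)+t\big|\le\frac Rr\max_{i\in V_\alpha}|\omega_i-t|.
\]
\item[(c)] If $\omega$ is slow, then $g_\alpha(\Phi_\omega x)\le g_\alpha(x)$. Moreover, for all measurable $h\ge0$,
\[
\int h\circ\Phi_\omega\,d\pi\le e^{\Gamma\|\omega\|_1}\int h\,d\pi.
\]
\end{enumerate}
\end{lemma}

\subsection{Tangent vector fields}
The set $\Omega$ is bounded and convex, and the density of $\pi$ is bounded above and below on it. Hence $H^1(\Omega)$ embeds compactly in $L^2(\pi)$, and $\lambda:=1/\CP(\pi)>0$ is a Neumann eigenvalue. That is, there is $u\in H^1(\Omega)$ with $\int u^2d\pi=1$ and
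\begin{equation}\label{eq:eigen}
\int\ip{\nabla u,\nabla h}\,d\pi=\lambda\int uh\,d\pi\qquad\text{for all }h\in H^1(\Omega).
\end{equation}
Call a field $v\in H^1(\Omega;\R^{Nd})$ \emph{tangent} if its trace is orthogonal to the normal at almost every point of $\partial\Omega$. The next lemma is standard, and we prove it because neither $f$ nor $\partial\Omega$ is smooth.

\begin{lemma}\label{lem:reilly}
We have $u\in H^2(\Omega)$, the field $\nabla u$ is tangent, and $\int\|\nabla^2u\|_{\HS}^2\,d\pi\le\lambda^2$.
\end{lemma}

\begin{lemma}\label{lem:tangent}
Every tangent field $v$ satisfies $\int\|v\|^2d\pi\le C\int\|\nabla v\|_{\HS}^2\,d\pi$.
\end{lemma}

\subsection{Clusters of active constraints}
Fix an integer $\ell_0\ge1$ with $\Lambda(b/p)^{\ell_0}\le r/(2R)$. Call a family of factors \emph{sparse} if their scopes are pairwise at distance at least $\ell_0$.

\begin{lemma}\label{lem:peierls}
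For every sparse family $S$ and every $\epsilon>0$,
\[
\pi\big(g_\alpha(x)\ge e^{-\epsilon}\text{ for all }\alpha\in S\big)\le(2\Gamma M\Lambda\,\epsilon)^{\#S}.
\]
\end{lemma}

We next turn the potentials into constraints, so that agents interact only through reflections. Introduce a real variable $s_\alpha$ for each factor, and let
\[
\widehat\K:=\{(x,s):x\in\K,\ s_\alpha\ge f_\alpha(x_\alpha)\text{ for all }\alpha\},\qquad \widehat\pi(x,s)\propto e^{-\sum_\alpha s_\alpha}\mathbf{1}_{\widehat\K}(x,s).
\]
We attach $s_\alpha$ to the agent $o(\alpha)$, so each agent has at most $d+M$ coordinates. Under $\widehat\pi$, the vector $x$ has law $\pi$, and the gaps $\xi_\alpha:=s_\alpha-f_\alpha(x_\alpha)$ are independent standard exponentials, independent of $x$. The exponential law has Poincar\'e constant $4$, and the map $(x,\xi)\mapsto(x,s)$ is $(1+G\sqrt M)$-Lipschitz. Tensorization gives
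\begin{equation}\label{eq:lift}
\CP(\widehat\pi)\le(1+G\sqrt M)^2\max\{\CP(\pi),4\}.
\end{equation}

Consider three stationary solutions of~\eqref{eq:sde} for $\widehat\pi$, coupled in any way, and fix a time interval. Say that $\alpha$ is \emph{touched} if at least one of the solutions satisfies $g_\alpha=1$ or $\xi_\alpha=0$ at some time in the interval. Join two agents if they lie in the scope of a common touched factor, and call the connected components \emph{clusters}.

\begin{lemma}\label{lem:cluster}
Let $\ell_1:=\ell_0+2$. There is a constant $\tau>0$ such that the following hold on any interval of length $\tau$.
\begin{enumerate}
\item[(a)] For each agent $i$ and integer $k\ge1$, the cluster of $i$ is contained in $\Nb(i,k\ell_1)$ with probability at least $1-12e^{-k}$.
\item[(b)] Suppose that two of the solutions agree on a cluster at the start of the interval, and that their Brownian motions have the same increments on that cluster. Then they agree on the cluster throughout the interval.
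\end{enumerate}
\end{lemma}

\subsection{Completing the proof}
Taking $h=u$ in~\eqref{eq:eigen} and applying Lemmas~\ref{lem:reilly} and~\ref{lem:tangent}, we get
\[
\lambda=\int\|\nabla u\|^2d\pi\le C\int\|\nabla^2u\|_{\HS}^2\,d\pi\le C\lambda^2.
\]
Thus $\CP(\pi)=1/\lambda\le C$, which is part (i).

For part (ii), let $k:=\lfloor\sqrt{\ell/(2\ell_1)}\rfloor$ and $\rho:=k\ell_1$, so that $2k\rho\le\ell$. By enlarging $C$, we may assume that $k\ge1$. Put $J:=\Nb(I,k\rho)$. Take $Z_0\sim\widehat\pi$ and Brownian motions $W,\widetilde W$, all independent. Starting from $Z_0$, let $Z,Z',Z''$ solve~\eqref{eq:sde} with the respective driving motions
\[
W,\qquad (W_J,\widetilde W_{J^c}),\qquad (\widetilde W_J,W_{J^c}).
\]
All three solutions are stationary, and $Z',Z''$ are conditionally independent given $Z_0$.

Split $[0,T]$, where $T:=k\tau$, into $k$ intervals of length $\tau$. Let $\mathcal{A}$ be the event that, in each interval, the cluster of every $i\in\Nb(I,\ell)$ is contained in $\Nb(i,\rho)$. Lemma~\ref{lem:cluster}(a) gives
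\[
\mathbb{P}(\mathcal{A}^c)\le12k\,\#\Nb(I,\ell)\,e^{-k}.
\]
On $\mathcal{A}$, we claim that at time $j\tau$, for $0\le j\le k$,
\[
Z=Z'\ \text{ on }\Nb(I,(k-j)\rho),\qquad Z=Z''\ \text{ outside }\Nb(I,(k+j)\rho).
\]
This is clear for $j=0$. In the $j$th interval, a cluster that meets $\Nb(I,(k-j)\rho)$ lies in $\Nb(I,(k-j+1)\rho)\subset J$. Likewise, a cluster that meets the complement of $\Nb(I,(k+j)\rho)$ avoids $\Nb(I,(k+j-1)\rho)\supset J$. The claim follows by induction from Lemma~\ref{lem:cluster}(b).

Consequently $\varphi(Z_T)\psi(Z_T)=\varphi(Z'_T)\psi(Z''_T)$ on $\mathcal{A}$. The expectations of the two sides are $\int\varphi\psi\,d\pi$ and $\int P_T\varphi\,P_T\psi\,d\widehat\pi$. By~\eqref{eq:gap} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cov}
|\Cov_\pi(\varphi,\psi)|\le24k\,\#\Nb(I,\ell)\,e^{-k}+e^{-2k\tau/\CP(\widehat\pi)}.
\end{equation}
Part (i) and~\eqref{eq:lift} now give part (ii). \qed

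\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Consider the insertion of $\alpha$ into $S$, and put $S':=S\cup\{\alpha\}$. The density of $\pi_{S'}$ with respect to $\pi_S$ is $\varphi/\int\varphi\,d\pi_S$, where
\[
\varphi(x):=\mathbf{1}_{\K_\alpha}(x_\alpha)\exp\big(f_\alpha(0)-f_\alpha(x_\alpha)-GR\big)\in[0,1].
\]
For $\omega:=\log(R/r)\,\omega^\alpha$, the map $\Phi_\omega$ sends every block in $V_\alpha$ into $B(0,r)$. Hence $\varphi\circ\Phi_\omega\ge e^{-2GR}$ on the support of $\pi_S$. Lemma~\ref{lem:contract}(c), applied to $\pi_S$, gives
\begin{equation}\label{eq:mass}
\int\varphi\,d\pi_S\ge e^{-2GR}(r/R)^{\Gamma M\Lambda}.
\end{equation}
Let $\psi$ take values in $[-1,1]$ and depend only on the agents outside $\Nb(o(\alpha),\ell)$. Theorem~\ref{thm:structure}(ii), with $I=V_\alpha$ and radius $\ell-1$, yields
\[
\Big|\int\psi\,d\pi_{S'}-\int\psi\,d\pi_S\Big|=\frac{|\Cov_{\pi_S}(\varphi,\psi)|}{\int\varphi\,d\pi_S}\le CNe^{-c\sqrt\ell}.
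\]
Let $Q$ be the Markov kernel of this insertion. It depends only on the variables outside $\Nb(o(\alpha),\ell)$, and $\pi_{S'}Q=\pi_{S'}$. Therefore
\[
\|\pi_SQ-\pi_{S'}\|_{\TV}\le CNe^{-c\sqrt\ell}.
\]
The initial law is exact, Markov kernels contract total variation, and there are at most $MN$ insertions. For any order of insertion, the final error is thus at most $CN^2e^{-c\sqrt\ell}$. This is at most $\varepsilon$ for the stated $\ell$.

It remains to schedule the insertions. Inserting $\alpha$ reads only the variables in $\Nb(o(\alpha),\ell+1)$ and the factors owned there. Apply the network decomposition theorem to the graph that joins agents at distance at most $2\ell+2$. This gives $O(\log N)$ colors and groups of diameter $O(\ell\log N)$ in $\mathcal{G}$. Distinct groups of one color have disjoint $(\ell+1)$-neighborhoods.

Process the colors in turn. In each group of the current color, one agent gathers the data in the $(\ell+1)$-neighborhood of the group, performs all insertions owned by the group, and sends back the results. The outcome has the same law as a sequential execution. Each color takes $O(\ell\log N)$ rounds, for a total of $O(\ell\log^2N)$. \qed

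\section{Proof of Corollary~\ref{cor:lattice}}\label{app:cor}
Assumption~\ref{as:growth} holds with $b=(1+b_*)/2$ and a suitable $A$. Choose $\ell$ as in Theorem~\ref{thm:main} for accuracy $\varepsilon/3$. Each insertion is then a log-concave sampling problem in dimension $n=O(\ell^D)$, whose log-density has oscillation $H=O(\ell^D)$.

We use the following consequence of~\cite{LV}. Suppose that such a density is given by membership and evaluation oracles, that its support contains a known ball of radius $r_0$, and that the support has diameter at most $R_0$. Then it can be sampled within total variation distance $\delta$ in time polynomial in $n$, $H$, $\log(R_0/r_0)$ and $\log(1/\delta)$. Here $R_0\le2R\sqrt n$, so we only have to supply the inner ball.

Let $\epsilon:=\varepsilon/(6\Gamma M^3\Lambda N^2)$. Apply Lemma~\ref{lem:peierls} to single factors and take a union bound. A point $x\sim\pi_S$ then satisfies $g_\beta(x)\le e^{-\epsilon}$ for all $\beta\in S$, except with probability $\varepsilon/(3MN)$. Given such a point, put
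\[
y:=\Phi_\omega x,\qquad \omega:=\log(2R/r)\,\omega^\alpha.
\]
By Lemma~\ref{lem:contract}(c) and~\eqref{eq:gauge}, all gauges in $S\cup\{\alpha\}$ are at most $1-\epsilon/2$ at $y$. For $j\notin\Nb(o(\alpha),\ell)$, we have
\[
|y_j-x_j|\le R\log(2R/r)\,p^{-\ell}\le r\epsilon/4,
\]
provided the constant in $\ell$ is large enough. Hence the point that equals $y$ on $\Nb(o(\alpha),\ell)$ and $x$ elsewhere has all these gauges at most $1-\epsilon/4$. It is the center of a ball of radius $r\epsilon/4$ in the section to be sampled, and it can be computed locally.

Run the sampler from this ball with $\delta:=\varepsilon/(3MN)$, and stop it if it exceeds its time bound. Started from $\pi_S$, this changes the law after the insertion by at most $2\varepsilon/(3MN)$. Summing over insertions as in Appendix~\ref{app:main}, the total error is at most $\varepsilon$. Each insertion costs $\polylog(N/\varepsilon)$ operations.

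Finally, color the agents greedily with $O(\ell^D)$ colors so that agents of equal color are more than $2\ell+2$ apart. Agents of one color perform their insertions simultaneously. Each variable and each oracle query is relayed along a shortest path in $O(\ell)$ rounds, using messages of $O(d)$ numbers. The neighborhoods in use are disjoint, so these messages do not compete for edges. Both complexity bounds follow. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We build a tree that presses its root against the boundary of its domain. We then use these roots to make a long path nearly rigid.

\subsection{The network and the factors}
Choose $R'\in(r,R)$ and $\beta$ such that
\[
q:=\frac{R'+r}{R'-r}<\beta<b.
\]
Take a path of agents $0,\dots,m$, and make each of them the root of a tree of depth $h$. Each tree has $n_k$ vertices at depth $k$, where $n_0=1$ and $n_k=2^{\lfloor(k-1)\log_2\beta\rfloor}$ for $k\ge1$. Every vertex at depth $k<h$ has $n_{k+1}/n_k$ children.

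A vertex has at most $2\beta^j$ descendants $j$ levels below it. Every member of $\Nb(i,\ell)$ lies at most $\ell$ levels below one of at most $3\ell+2$ vertices, namely $i$, its ancestors within distance $\ell$, and the roots within distance $\ell$. Hence
\[
\#\Nb(i,\ell)\le2(3\ell+2)(\ell+1)\beta^\ell\le Ab^\ell
\]
for a constant $A$. If $b=\Delta-1$, we may instead take $\beta=b$ and $n_k=\beta^{k-1}$ for $k\ge1$. The maximum degree is then $\Delta$, and $A=3$ works. In both cases $\beta^{h-1}/2\le n_h\le\beta^{h-1}$.

Let $\sigma_i$ be $R'$ minus the first coordinate of $x_i$, and let $y_i$ be the second coordinate of $x_i$. Put $\eta:=R-R'$ and $\kappa:=(2r+\eta)/(R'-r)$. In addition to $x_i\in B(0,R)$, impose
\[
\sigma_i\ge0\ \text{ for all }i,\qquad \sigma_i\le q\sigma_j\ \text{ if $j$ is a child of $i$},\qquad |y_i-y_{i+1}|\le\kappa\sigma_i\ \text{ for }0\le i<m.
\]
Give each agent the potential $G\sigma_i$, where $G:=0$ for the maximum norm and $G:=(d-1)R'/(R^2-R'^2)$ for the Euclidean norm. Call the resulting target $\pi^0$. Define $\pi^+$ and $\pi^-$ by adding the constraint
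\[
\pm y_0\ge\eta-\kappa\sigma_0,
\]
which is known only to agent $0$. On $B(0,r)$ we have $R'-r\le\sigma_i\le R'+r$ and $|y_i|\le r$, so all these constraints hold there. The three targets therefore satisfy Assumptions~\ref{as:ball} and~\ref{as:lip} with constants independent of $h$ and $m$.

\subsection{The effect of a tree on its root}
For $s\ge0$, let $w(s)$ be $e^{-Gs}$ times the $(d-1)$-dimensional volume of the section $\{\sigma=s\}$ of $B(0,R)$. By the choice of $G$, the function $w$ is nonincreasing. It vanishes for $s>2R$. Integrating out the descendants of $i$, given $\sigma_i=s$, produces a weight $Z_i(s)$. These weights satisfy
\[
Z_i(s)=\prod_{j\text{ child of }i}F_j(s/q),\qquad F_j(s):=\int_s^\infty w(t)Z_j(t)\,dt,
\]
with $Z_j=1$ at the leaves.

Say that a nonnegative function $F$ has \emph{rate} $P$ if $e^{Ps}F(s)$ is nonincreasing on $[0,\infty)$. At a leaf, $F_j\le2Rw=-2RF_j'$ almost everywhere, so $F_j$ has rate $1/(2R)$. Rates add under products, and replacing $s$ by $s/q$ divides the rate by $q$. Multiplication by $w$ preserves a rate. So does taking the tail integral, because
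\[
e^{Ps}\int_s^\infty F(t)\,dt=\int_0^\infty e^{P(s+t)}F(s+t)\,e^{-Pt}\,dt.
\]
By induction, the weight $Z_i$ at each root has rate
\[
P:=\frac{n_h}{2Rq^h}\ge c(\beta/q)^h.
\]

Under each of the three targets, the roots have a joint density proportional to $\prod_{i=0}^me^{-G\sigma_i}Z_i(\sigma_i)$ on the convex subset of $\R^{d(m+1)}$ defined by the constraints that involve only roots. This set contains the point whose blocks all equal $(R',\pm\eta,0,\dots,0)$, with the sign matching the target and either sign for $\pi^0$. The homothety of ratio $1/2$ about that point maps the set into itself and halves every $\sigma_i$. It therefore multiplies the density by at least $e^{P\Sigma/2}$, where $\Sigma:=\sum_{i=0}^m\sigma_i$. A change of variables gives
\[
\E e^{P\Sigma/2}\le2^{d(m+1)}.
\]
Choose $m+1:=\lfloor\epsilon P\rfloor$ for a small constant $\epsilon>0$. By Jensen's inequality,
\begin{equation}\label{eq:rigid}
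\E\Sigma\le2d\epsilon.
\end{equation}
Since $m$ grows exponentially in $h$ and $N\le e^{Ch}$, we have $m\ge N^c$ for all large $h$.

\subsection{Completing the proof}
Under $\pi^\pm$, the constraints give $\pm y_m\ge\eta-2\kappa\Sigma$. For small $\epsilon$, Markov's inequality and~\eqref{eq:rigid} yield
\[
\pi^+(y_m>0)\ge\tfrac9{10},\qquad \pi^-(y_m>0)\le\tfrac1{10}.
\]
After fewer than $m$ rounds, the output of agent $m$ has the same law on the two inputs. The error on one of them is then at least $2/5>1/3$. This proves (i).

For the maximum norm, all three targets are uniform on polytopes. Under $\pi^0$, condition on the differences $y_i-y_0$ for $i\le m$ and on all coordinates other than $y_0,\dots,y_m$. Then $y_0$ is uniform on an interval of length at least $2R-\kappa\Sigma$. For small $\epsilon$, this length is at least $R$ with probability at least $1/2$. Hence $y_0$, $y_m$ and $\bar y:=\frac1{m+1}\sum_{i=0}^my_i$ all have variance at least $R^2/24$.

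Since $\|\nabla\bar y\|^2=1/(m+1)$, we get $\CP(\pi^0)\ge(m+1)R^2/24$. Also, $\E(y_0-y_m)^2\le2R\kappa\,\E\Sigma\le R^2/24$ for small $\epsilon$, so $\Cov(y_0,y_m)\ge R^2/48$. After decreasing $c$, this proves (ii). \qed

\section{Proofs of the Technical Lemmas}\label{app:lemmas}
\subsection{Proof of Lemma~\ref{lem:contract}}
A subgradient $n\in\partial g_\alpha(x)$ is supported on $V_\alpha$ and satisfies $\ip{n,x}=g_\alpha(x)$ and $\ip{n,z}\le g_\alpha(z)$ for all $z$. By~\eqref{eq:gauge},
\begin{equation}\label{eq:normal}
|\ip{n,z}|\le|z_\alpha|_\infty/r\qquad\text{for all }z.
\end{equation}
Apply this with $z_i=(\omega_i-t)x_i$, and use $|x_\alpha|_\infty\le Rg_\alpha(x)$. For all real $\omega$ and $t$, we obtain
\begin{equation}\label{eq:key}
\Big|\sum_{i\in V_\alpha}\omega_i\ip{n_i,x_i}-t\,g_\alpha(x)\Big|\le\frac Rr\,g_\alpha(x)\max_{i\in V_\alpha}|\omega_i-t|.
\end{equation}
For (a), let $t$ be the average of the largest and smallest values of $\omega$ on $V_\alpha$. The agents in $V_\alpha$ are pairwise adjacent, so $|\omega_i-t|\le\frac{p-1}{p+1}t$ on $V_\alpha$. The sum in~\eqref{eq:key} is therefore at least $\theta t\,g_\alpha(x)$, and $t\ge\frac12\max_{V_\alpha}\omega$.

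Next, let $x(s):=\Phi_{s\omega}x$. The function $s\mapsto g_\alpha(x(s))$ is locally Lipschitz. Wherever it is differentiable, its derivative equals $-\sum_i\omega_i\ip{n_i,x_i(s)}$ for any $n\in\partial g_\alpha(x(s))$. Dividing~\eqref{eq:key} by $g_\alpha(x(s))$ and integrating over $s\in[0,1]$ proves (b).

If $\omega$ is slow, this derivative is nonpositive by (a). This proves the first claim of (c) and shows that $\Phi_\omega\K\subset\K$. The Jacobian determinant of $\Phi_\omega$ is $e^{-d\|\omega\|_1}$, and for $x\in\K$,
\[
|f(\Phi_\omega x)-f(x)|\le\sum_\alpha GR\max_{i\in V_\alpha}\omega_i\le MGR\|\omega\|_1.
\]
A change of variables proves the second claim. \qed

\subsection{Proof of Lemma~\ref{lem:reilly}}
We follow the approximation argument of~\cite[Chapter 3]{Grisvard}. Add a constant to $f$ so that $\int_\Omega e^{-f}=1$. Choose smooth bounded convex domains $\Omega_k\supset\Omega$ decreasing to $\K$, and smooth convex functions $f_k\to f$ uniformly. Choose also $h_k\in C_c^\infty(\Omega)$ with $h_k\to(1+\lambda)u$ in $L^2(\Omega)$.

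Let $\mathcal{L}_k\phi:=e^{f_k}\operatorname{div}(e^{-f_k}\nabla\phi)$, and let $u_k\in C^\infty(\overline{\Omega}_k)$ solve $u_k-\mathcal{L}_ku_k=h_k$ with Neumann boundary conditions. The weighted Reilly formula~\cite{KM} states that
\[
\int_{\Omega_k}(\mathcal{L}_ku_k)^2e^{-f_k}=\int_{\Omega_k}\big(\|\nabla^2u_k\|_{\HS}^2+\ip{\nabla^2f_k\nabla u_k,\nabla u_k}\big)e^{-f_k}+\int_{\partial\Omega_k}\mathrm{II}(\nabla u_k,\nabla u_k)e^{-f_k},
\]
where $\mathrm{II}$ is the second fundamental form. Both $\nabla^2f_k$ and $\mathrm{II}$ are positive semidefinite. Expanding $h_k^2$ and integrating by parts therefore gives
\begin{equation}\label{eq:H2}
\int_{\Omega_k}\big(u_k^2+2\|\nabla u_k\|^2+\|\nabla^2u_k\|_{\HS}^2\big)e^{-f_k}\le\int_\Omega h_k^2e^{-f_k}\longrightarrow(1+\lambda)^2.
\end{equation}
So a subsequence of $u_k$ converges weakly in $H^2(\Omega)$ to some $\tilde u$. Test the equation for $u_k$ against $\phi\in C^\infty(\R^{Nd})$. The contribution of $\Omega_k\setminus\Omega$ tends to zero by~\eqref{eq:H2} and the Cauchy--Schwarz inequality. Hence
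\[
\int\big(\tilde u\phi+\ip{\nabla\tilde u,\nabla\phi}\big)d\pi=(1+\lambda)\int u\phi\,d\pi.
\]
By~\eqref{eq:eigen}, $u$ solves the same coercive problem, so $\tilde u=u$. Lower semicontinuity in~\eqref{eq:H2} gives
\[
1+2\lambda+\int\|\nabla^2u\|_{\HS}^2\,d\pi\le(1+\lambda)^2,
\]
which is the claimed bound. Since $u\in H^2(\Omega)$, Green's formula on the Lipschitz domain $\Omega$ and~\eqref{eq:eigen} show that its normal derivative vanishes almost everywhere. \qed

\subsection{Proof of Lemma~\ref{lem:tangent}}
We bound $\|v(x)\|$ by its local peaks. For each peak, we find a short path from $x$ to a boundary point at which the vector $v(x)$ would point strictly outward. Since $v$ is tangent there, it must change along the path.

\medskip\noindent\emph{Step 1: peaks.}
Call $i$ a \emph{peak} of a nonzero vector $a\in\R^{Nd}$ if $|a_j|\le b^{\dist(i,j)}|a_i|$ for all $j$. Given $j$, choose $i$ to maximize $|a_i|b^{-\dist(i,j)}$. The triangle inequality shows that $i$ is a peak, and $|a_j|\le|a_i|b^{-\dist(i,j)}$. Since $\sum_jb^{-2\dist(i,j)}\le A/(1-1/b)$, we obtain
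\begin{equation}\label{eq:peaks}
\|a\|^2\le C\sum_{i\text{ peak of }a}|a_i|^2.
\end{equation}

\medskip\noindent\emph{Step 2: paths to the boundary.}
Let $\delta:=\theta r/(12R)$, and fix an integer $\ell_2$ with $(b/p)^{\ell_2}\le\delta$. For an agent $i$, put
\[
Q_i:=\Nb(i,\ell_2+1),\qquad \chi_j:=p^{-\dist(i,j)},\qquad \omega:=p^{\ell_2+1}\log(1/\delta)\,\chi.
\]
Then $\omega$ is slow and $\|\omega\|_1\le C$. For $x\in\Omega$, the point $y:=\Phi_\omega x$ lies in $\Omega$ and satisfies $|y_j|\le\delta R$ for $j\in Q_i$.

Consider the set of vectors $w$ supported on $\Nb(i,\ell_2)$ with $|w_i|=1$ and $|w|_\infty\le1$. Fix a $\delta$-net $\mathcal{D}_i$ in this set with respect to $|\cdot|_\infty$, with $\#\mathcal{D}_i\le C$. For $w\in\mathcal{D}_i$, let $z_{i,w}(x)=y+Tw$ be the point at which the ray from $y$ in direction $w$ meets $\partial\Omega$. The constraint $x_i\in B(0,R)$ implies $0<T\le2R$. Writing $v_{Q_i}$ for the blocks of $v$ in $Q_i$, we claim that
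\begin{equation}\label{eq:path}
\int\|v_{Q_i}(x)-v_{Q_i}(z_{i,w}(x))\|^2\,\pi(dx)\le C\int\|\nabla v_{Q_i}\|_{\HS}^2\,d\pi.
\end{equation}

First let $v$ be smooth up to the boundary, and put $H:=\|\nabla v_{Q_i}\|_{\HS}^2\mathbf{1}_\Omega$. Follow $t\mapsto\Phi_{t\omega}x$ from $x$ to $y$, and then follow the ray. Both pieces have Euclidean speed at most $C$. The integrand on the left of~\eqref{eq:path} is therefore at most
\[
C\int_0^1H(\Phi_{t\omega}x)\,dt+C\int_0^{2R}H(\Phi_\omega x+tw)\,dt.
\]
After integration against $\pi$, Lemma~\ref{lem:contract}(c) removes the contractions at the cost of a constant factor. Translation by $tw$ preserves volume and changes $f$ by at most $2RGM\,\#Q_i\le C$, so it also costs a constant factor. This proves~\eqref{eq:path} for smooth $v$.

If $E\subset\partial\Omega$ has surface measure zero, then $E+\R w$ has volume zero, and so does $z_{i,w}^{-1}(E)$. For general $v\in H^1$, choose smooth fields converging to $v$ in $H^1$, almost everywhere in $\Omega$, and almost everywhere on $\partial\Omega$ in the sense of traces. Fatou's lemma then gives~\eqref{eq:path}.

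\medskip\noindent\emph{Step 3: choosing the direction.}
By the last observation, for almost every $x$ all the points $z_{i,w}(x)$ have a unique supporting hyperplane, and the trace of $v$ is tangent to it. Fix such an $x$, and suppose that $i$ is a peak of $a:=v(x)\ne0$. Define $w^*_j:=\chi_ja_j/|a_i|$. Then $|w^*_i|=1$ and $|w^*_j|\le(b/p)^{\dist(i,j)}$ for all $j$. Hence some $w\in\mathcal{D}_i$ satisfies $|w-w^*|_\infty\le\delta$.

Let $z:=z_{i,w}(x)=y+Tw$. Choose a factor $\alpha$ with $g_\alpha(z)=1$, and a subgradient $n\in\partial g_\alpha(z)$. Since $g_\alpha(y)<1$, the scope $V_\alpha$ meets the support of $w$. Thus $V_\alpha\subset Q_i$, and
\[
|z_j-Tw_j^*|\le\delta R+2R\delta=3\delta R\qquad\text{for }j\in V_\alpha.
\]
The function $1/\chi$ is slow. Let $m\ge1$ be its maximum on $V_\alpha$. By Lemma~\ref{lem:contract}(a) and~\eqref{eq:normal},
\[
\frac{T\ip{n,a}}{|a_i|}=\sum_{j\in V_\alpha}\chi_j^{-1}\ip{n_j,Tw^*_j}\ge\sum_{j\in V_\alpha}\chi_j^{-1}\ip{n_j,z_j}-\frac{3\delta R}{r}m\ge\Big(\frac\theta2-\frac\theta4\Big)m\ge\frac\theta4.
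\]
The vector $n$ is a nonzero outward normal to $\K$ at $z$, so $\ip{n,v(z)}=0$. Using $T\le2R$ and~\eqref{eq:normal} again, we conclude that
\[
|a_i|\le\frac{8R}\theta\ip{n,v(x)-v(z)}\le\frac{8R}{\theta r}\,\|v_{Q_i}(x)-v_{Q_i}(z)\|.
\]

\medskip\noindent\emph{Step 4: summation.}
Combining the last bound with~\eqref{eq:peaks} and~\eqref{eq:path} gives
\[
\int\|v\|^2d\pi\le C\sum_i\sum_{w\in\mathcal{D}_i}\int\|v_{Q_i}(x)-v_{Q_i}(z_{i,w}(x))\|^2\,\pi(dx)\le C\sum_i\int\|\nabla v_{Q_i}\|_{\HS}^2\,d\pi.
\]
Each agent belongs to at most $Ab^{\ell_2+1}$ of the sets $Q_i$, and the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:peierls}}
Let $E:=\{x\in\K:g_\alpha(x)\ge e^{-\epsilon}\text{ for all }\alpha\in S\}$. For $t\in\R^S$, put $\omega(t):=\sum_{\alpha\in S}t_\alpha\omega^\alpha$. If $t\ge0$, then $\omega(t)$ is slow, and Lemma~\ref{lem:contract}(c) gives
\begin{equation}\label{eq:images}
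\pi\big(\Phi_{\omega(t)}E\big)\ge\exp\Big(-\Gamma M\Lambda\sum_{\alpha\in S}t_\alpha\Big)\pi(E).
\end{equation}
We show that these images overlap very little. Suppose that $\Phi_{\omega(t)}x=\Phi_{\omega(t')}x'$ with $x,x'\in E$. Then $x'=\Phi_{\omega(s)}x$, where $s:=t-t'$. Choose $\alpha\in S$ with $|s_\alpha|=\|s\|_\infty$. The other scopes in $S$ are disjoint and at distance at least $\ell_0$ from $V_\alpha$. By~\eqref{eq:tail},
\[
|\omega(s)_j-s_\alpha|\le\frac r{2R}\|s\|_\infty\qquad\text{for }j\in V_\alpha.
\]
Both $\log g_\alpha(x)$ and $\log g_\alpha(x')$ lie in $[-\epsilon,0]$. Lemma~\ref{lem:contract}(b) thus gives $\|s\|_\infty\le\epsilon+\frac12\|s\|_\infty$, that is, $\|s\|_\infty\le2\epsilon$.

It follows that, for each fixed $y$, the set $\{t:y\in\Phi_{\omega(t)}E\}$ has volume at most $(2\epsilon)^{\#S}$. Integrating~\eqref{eq:images} over $t\in[0,\infty)^S$ and using Fubini's theorem, we obtain
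\[
(\Gamma M\Lambda)^{-\#S}\,\pi(E)\le(2\epsilon)^{\#S}.
\]
This is the claim. \qed

\subsection{Proof of Lemma~\ref{lem:cluster}}
Put $\gamma:=2\Gamma M\Lambda\ge1$. Define $\epsilon\in(0,1/\gamma)$, $\zeta$ and $\tau$ by
\[
2MAb^{\ell_1}(\gamma\epsilon)^{1/12}=e^{-1},\qquad \zeta:=\frac\epsilon6\min\Big\{r,\frac1{1+G}\Big\},\qquad \tau:=\frac{\epsilon\zeta^2}{M(d+M)}.
\]

\noindent\emph{Part (a).} Shift time so that the interval is $[0,\tau]$, and consider one of the three solutions. If it touches $\alpha$, then at least one of the following four events occurs:
\[
g_\alpha(Z_0)\ge e^{-\epsilon},\qquad \xi_\alpha(Z_0)\le\epsilon,\qquad \sup_{t\le\tau}\|(W_t)_{V_\alpha}\|\ge\zeta,\qquad \sup_{t\le\tau}\|(\widehat W_t)_{V_\alpha}\|\ge\zeta.
\]
Indeed, if the last two events fail, then~\eqref{eq:LZ} shows that the coordinates in $V_\alpha$ move by less than $3\zeta$. Both $g_\alpha$ and $\xi_\alpha$ then change by less than $\epsilon/2\le1-e^{-\epsilon}$.

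Let $S$ be sparse. For each of the four types, the probability that an event of that type occurs for every $\alpha\in S$ is at most $(\gamma\epsilon)^{\#S}$. For the first type, this is Lemma~\ref{lem:peierls}. For the second, it follows from the independence of the gaps. For each of the last two, the events are independent because the scopes are disjoint, and Doob's inequality bounds each probability by $M(d+M)\tau/\zeta^2=\epsilon$.

With three solutions there are twelve types. If $k$ sparse factors are all touched, then at least $k/12$ of them share a type. For a fixed sparse family of size $k$, this has probability at most
\begin{equation}\label{eq:touch}
12\cdot2^k(\gamma\epsilon)^{k/12}.
\end{equation}

Now suppose that the cluster of $i$ is not contained in $\Nb(i,k\ell_1)$, and take a path in the cluster from $i$ to an agent outside this set. Let $j_1:=i$. Given $j_a$, let $j_{a+1}$ be the agent that follows the last visit of the path to $\Nb(j_a,\ell_1-1)$. This produces agents $j_1,\dots,j_k$ that are pairwise at distance at least $\ell_1$, with consecutive ones at distance exactly $\ell_1$.

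Each $j_a$ lies in the scope of a touched factor. These $k$ factors form a sparse family, since scopes have diameter at most $1$ and $\ell_1=\ell_0+2$. At most $(MAb^{\ell_1})^k$ families can arise in this way. A union bound with~\eqref{eq:touch} and the choice of $\epsilon$ gives the bound $12e^{-k}$.

\medskip\noindent\emph{Part (b).} Let $U$ be the cluster, and let $\widehat\K_U$ be the convex set defined on its coordinates by the factors whose scopes lie in $U$. Since $\widehat\K$ has nonempty interior, its normal cone at any point is the sum of the normal cones of the active constraints. During the interval, the scope of every active constraint lies either inside $U$ or outside $U$. Hence the $U$-component of each reflection direction belongs to the normal cone of $\widehat\K_U$.

For the two given solutions $Z$ and $Z'$, the drift and noise cancel on $U$. Both $Z_U$ and $Z'_U$ stay in $\widehat\K_U$, so pathwise
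\[
d\|Z_U-Z'_U\|^2=-2\ip{Z_U-Z'_U,\mathbf{n}_U}\,dL-2\ip{Z'_U-Z_U,\mathbf{n}'_U}\,dL'\le0.
\]
The difference starts at zero and therefore remains zero. \qed

\end{document}
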